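\documentclass[12pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\X{\mathbb{X}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\def\diff{\,\mathrm{d}}
\def\Dexh{\bar{D}^{\mathrm{exh}}}
\newcommand{\idle}[1]{\int_{\mathrm{idle}(#1)}}

\begin{document}

\title{The optimal local strategy for polling models with $N$ stations and deterministic switchover times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server visits $N$ stations in cyclic order and sees only the station it is visiting. Arrivals are Poisson, service times are general and switchover times are deterministic. For every $N\geq 2$ and every load below one, we determine the strategy that minimises the load-weighted mean delay in steady state, among all rules for serving, idling and leaving that use the server's observations. If no station carries more than half of the load, exhaustive service without waiting is optimal. Otherwise the server should also keep a minimum sojourn time at the majority station. This timer is a monotone function of the preceding sojourn times and is characterised by a fixed-point equation. For $N\geq 3$ it is not constant. With a majority station and finite third moments, the delay saved in heavy traffic is of exact order $(1-\rho_0)^\alpha$, where $\rho_0$ is the load and $\alpha$ is explicit.
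\end{abstract}

\section{Introduction}
\subsection{Model}
One server attends $N\geq 2$ stations in the cyclic order $1,\dots,N$, as in~\cite{takagi}. Messages reach station~$i$ according to a Poisson process of rate $\lambda_i>0$. Their lengths are positive and identically distributed, with mean $b_i$ and finite second moment $b_i^{(2)}$. All arrival processes and lengths are independent. Moving on from station~$i$ takes a \emph{deterministic} time $r_i\geq 0$. We write
$$
r_0\coloneqq\sum_{i=1}^N r_i,\qquad \rho_i\coloneqq\lambda_ib_i,\qquad \rho_0\coloneqq\sum_{i=1}^N\rho_i,
$$
and assume $r_0>0$ and $\rho_0<1$. We rotate the labels so that station~$N$ has the largest load.

Let $D_i$ be the steady-state time from the arrival of a message at station~$i$ to the start of its service. As in Aurzada and Schwinn~\cite{as}, the quantity to be minimised is
$$
\bar D\coloneqq\sum_{i=1}^N\frac{\rho_i}{\rho_0}\,\E D_i,
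$$
which we call the \emph{delay}. The benchmark is the \emph{exhaustive strategy}, which empties each station and leaves at once. Its delay is
$$
\Dexh=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho_0)}+\frac{r_0\sum_{i<j}\rho_i\rho_j}{\rho_0(1-\rho_0)}+\frac{r_0}{2}.
$$

\subsection{Local strategies}
The exhaustive strategy can sometimes be beaten by waiting at an empty station, even if the server cannot see the other queues. Four timer rules of this kind are compared in~\cite{as}. The one conjectured there to be the best of the four is \textbf{Strategy~II}: the server works whenever its station is non-empty, and leaves as soon as the station is empty and the visit has lasted at least a fixed time. We ask for the best of \emph{all} rules available to such a server.

Under a \textbf{local strategy}, the messages of each station are served in order of arrival and without preemption. Whenever the server is at a station and not in the middle of a service, it may start a service, stay idle or leave. It observes a station only while it is there, and it learns the length of a message only by serving it. Its decisions may be randomised and may depend on everything it has ever observed. This class contains gated and limited service, forced idle times, and all wait-and-see strategies of~\cite{abs,as}.

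As in those papers, we work in steady state. That is, we consider strategies for which the system has a time-stationary version with almost surely finite workload. Let $\mathcal F_t$ be generated by the server's actions up to time~$t$ and by the input of each station up to the last instant, not later than~$t$, at which the server was there. We use locality through two properties, which can be taken as its formal definition:
\begin{itemize}
\item At any stopping time $t$, the input not recorded in $\mathcal F_t$ consists, given $\mathcal F_t$, of independent compound Poisson streams with the original laws.
\item The delay of a message is independent of its own length.
\end{itemize}

\subsection{Overview of contents}
For the model above, we prove the following.
\begin{itemize}
\item If $\rho_N\leq\rho_0/2$, the exhaustive strategy is an optimal local strategy (Theorem~\ref{thm:nomaj}).
\item If $\rho_N>\rho_0/2$, the optimal local strategy is unique. It is exhaustive at stations $1,\dots,N-1$ and follows Strategy~II at station~$N$, with a timer that is recomputed in every cycle (Theorems~\ref{thm:index} and~\ref{thm:opt}). This is the main result.
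\item In the latter case, for $N\geq3$, no rule that looks only at the current visit is optimal (Corollary~\ref{cor:memory}).
\item We bound the optimal timer and the delay it saves (Theorem~\ref{thm:bounds}). Under a third moment condition we find the order of the saving in heavy traffic (Theorem~\ref{thm:heavy}).
\end{itemize}
Random switchover times, other visit orders and other weightings of the delays are not covered. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them.

\subsection{Related work}
Cooper, Niu and Srinivasan~\cite{cooper}, Pek\"oz~\cite{pekoz}, and Samaddar and Whalen~\cite{samaddar} show how inserted idle time can compensate for variable switchover times. Boxma, Schlegel and Yechiali~\cite{bsy} analyse a timer at one of two stations.

The closest papers are~\cite{abs} and~\cite{as}. Aurzada, Beck and Scheutzow~\cite{abs} compute the delay for fixed waiting credits at $N$ stations and observe that unequal loads alone can make waiting useful. They also give a lower bound for rules based on the current visit, whose range of validity is discussed in~\cite{as}. Aurzada and Schwinn~\cite{as} evaluate three more rules, Strategy~II for two stations only. For deterministic switchover times they show that Strategy~II at one of two stations can help exactly if that station has the larger load. Neither paper identifies an optimal strategy.

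Levy, Sidi and Boxma~\cite{lsb} and Liu, Nain and Towsley~\cite{lnt} prove optimality properties of exhaustive service for the workload. These do not say how long to remain at an empty station of an asymmetric system. For a server that sees all queues, Hofri and Ross~\cite{hofri} study threshold rules with two stations, and~\cite{borst,eisenberg} analyse servers that stop when the whole system is empty. Asymptotic approaches to optimal control can be found in~\cite{reiman} for heavy traffic and in~\cite{hu} for large switchover times.

We use the work decomposition of Boxma and Groenendijk~\cite{bg}, with bookkeeping in the manner of~\cite{abs}, and the branching structure of exhaustive polling described by Resing~\cite{resing}. Propagating inequalities through a dynamic programming operator is a standard method~\cite{koole}, and one of our inequalities is directional convexity~\cite{shaked}. The new ingredient is an \emph{upper} bound on the curvature of the value function which survives this propagation for every $N$ and every load (Lemmas~\ref{lem:smooth} and~\ref{lem:invariant}).

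\section{Results}\label{sec:results}
\subsection{Basic theorems}
We begin with the easy case.

\begin{thm}\label{thm:nomaj}
If $\rho_N\leq\rho_0/2$, then $\bar D\geq\Dexh$ for every local strategy.
\end{thm}

For the other case, $\rho_N>\rho_0/2$, put
$$
q\coloneqq\rho_0-\rho_N,\qquad \theta\coloneqq r_0\Big(\rho_N-\frac{\rho_0}{2}\Big)>0,\qquad \eta\coloneqq\frac{\theta}{r_0(1-q)}=\frac{\rho_N-q}{2(1-q)}<\frac12 .
$$
The \emph{age} $a_j$ of station~$j$ is the time since the server last left it, not counting switchover times. While the server is at station~$N$, its \emph{state} is the vector $a=(a_1,\dots,a_{N-1})$ in $\X\coloneqq[0,\infty)^{N-1}$. The state moves in the direction $\one\coloneqq(1,\dots,1)$. We order $\X$ componentwise and set
$$
Y(a)\coloneqq\sum_{j<N}\rho_ja_j .
$$

Let $\Theta_i$ be a busy period of station~$i$ in isolation, started by one message. Let $B_1,\dots,B_N$ be independent compound Poisson processes, where $B_i$ has rate $\lambda_i$ and jumps distributed as $\Theta_i$. Thus $B_i(s)$ is the time needed to empty station~$i$ after an absence of length~$s$. Put $L_i(s)\coloneqq s+B_i(s)$ and $L\coloneqq L_N$. Starting from an empty station~$N$, it takes time $L(u)$ to accumulate $u$ units of waiting.

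Suppose that the server leaves station~$N$ in state~$a$ and serves exhaustively without waiting. Its next sojourn times $v_1,\dots,v_N$ and its state $a'$ when station~$N$ is next emptied are distributed as
\begin{equation}\label{eq:cycle}
v_i=B_i(r_0+a_i+v_1+\dots+v_{i-1}),\qquad a_j'=v_{j+1}+\dots+v_N,
\end{equation}
where $a_N\coloneqq0$. We call a function on $\X$ \emph{regular} if it is continuously differentiable with bounded gradient. Define
$$
Pf(a)\coloneqq\E f(a'),\qquad Uf(a)\coloneqq\E\int_0^\infty f(a+L(u)\one)\diff u,
$$
and, for regular $f$,
$$
\cA f(a)\coloneqq\sum_{k<N}\partial_kf(a)+\lambda_N\,\E[f(a+\Theta_N\one)-f(a)].
$$
The operator $\cA$ is the generator of $a+L(u)\one$. We write $x^\pm\coloneqq\max(\pm x,0)$.

\begin{thm}\label{thm:index}
Let $\rho_N>\rho_0/2$. There is exactly one pair of a number $\gamma$ and a regular function $S$ with $S(0)=0$ such that
\begin{equation}\label{eq:m}
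m\coloneqq Y-\theta+\gamma-\cA S
\end{equation}
is non-decreasing and
\begin{equation}\label{eq:fix}
S+r_0\gamma=P(S+Um^-).
\end{equation}
It satisfies $0<\gamma<\theta$, $m(0)<0$, and
\begin{equation}\label{eq:slope}
(1-\eta)\,Y(d)\leq m(a+d)-m(a)\leq Y(d)\qquad\text{for all }a,d\in\X .
\end{equation}
\end{thm}

The function $m$ is the marginal cost of waiting. The term $Y-\theta$ is the direct cost. The term $-\cA S$ accounts for the fact that waiting now lengthens later visits and so spoils later opportunities to wait. By~\eqref{eq:slope}, this second effect cancels less than half of the growth of the first, however many stations there are and however close $\rho_0$ is to one. We define the timer
\begin{equation}\label{eq:T}
T(a)\coloneqq\min\{t\geq0: m(a+t\one)\geq0\}.
\end{equation}
It is Lipschitz and non-increasing, and it is strictly decreasing in each coordinate where it is positive.

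\begin{thm}\label{thm:opt}
Let $\rho_N>\rho_0/2$. The following strategy minimises $\bar D$ among all local strategies.
\begin{itemize}
\item At stations $1,\dots,N-1$, serve exhaustively and leave at once. Record the sojourn times $v_1,\dots,v_{N-1}$.
\item At station~$N$, follow Strategy~II with minimum sojourn time $T(a)$, where $a_j=v_{j+1}+\dots+v_{N-1}$ is the state upon arrival.
\end{itemize}
Its delay is
$$
\bar D^*=\Dexh-\frac{\gamma}{\rho_0}.
$$
Every optimal local strategy agrees with it almost surely in steady state.
\end{thm}

The state upon arrival has $a_{N-1}=0$, so the timer depends on $N-2$ variables. For two stations it is a constant. From three stations on, the server needs its memory.

\begin{cor}\label{cor:memory}
Let $N\geq3$ and $\rho_N>\rho_0/2$. A strategy whose decisions at station~$N$ depend only on the current visit and on fresh randomisation is not optimal. This applies to Strategies~I--IV of~\cite{as}, with deterministic or independently sampled timers.
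\end{cor}

\begin{rem}
We have no closed form for $T$, but the proof of Theorem~\ref{thm:index} is constructive. The pair $(\gamma,S)$ is the limit of discounted solutions, each of which is found by iterating a contraction and solving one scalar equation.
\end{rem}

\subsection{How much is waiting worth?}
The saving can be bounded in terms of the exhaustive system alone. Let $A$ have the stationary law of the Markov chain~\eqref{eq:cycle}.

\begin{thm}\label{thm:bounds}
Let $\rho_N>\rho_0/2$ and $c\coloneqq-m(0)$. Then
$$
\min\Big(\frac\theta2,\sqrt{\frac{\theta qr_0}{8}}\Big)\leq c\leq\theta,\qquad
\frac{(c-Y(a))^+}{q}\leq T(a)\leq\frac{(2c-Y(a))^+}{q},
$$
and
$$
\frac{1-\rho_N}{2qr_0}\,\E\big[((c-Y(A))^+)^2\big]\leq\gamma\leq\frac{1}{2qr_0}\,\E\big[((\theta-Y(A))^+)^2\big].
$$
\end{thm}

For heavy traffic, fix the switchover times and the message length distributions. Let $\lambda_i=\rho_0\hat\lambda_i$, where the numbers $\hat\rho_i\coloneqq\hat\lambda_ib_i$ are fixed and sum to one. Put
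$$
\alpha\coloneqq\frac{2r_0\sum_{i<j}\hat\rho_i\hat\rho_j}{\sum_i\hat\lambda_ib_i^{(2)}}.
$$
We write $x\asymp y$ if $x/y$ is bounded away from $0$ and $\infty$ uniformly in $\rho_0\in[\frac12,1)$.

\begin{thm}\label{thm:heavy}
Let $\hat\rho_N>\frac12$ and let the message lengths have finite third moments. Then
$$
\Dexh-\bar D^*\asymp(1-\rho_0)^\alpha .
$$
The bound $\Dexh-\bar D\leq\mathrm{const}\cdot(1-\rho_0)^\alpha$ also holds, uniformly, for all non-anticipating steady-state strategies that see the queue lengths at every station, provided that the server idles or leaves only when its station is empty.
\end{thm}

Within this class, therefore, seeing all queues improves the heavy-traffic saving by at most a constant factor. The exponent $\alpha$ is the shape parameter in the gamma limit laws of exhaustive polling~\cite{mei}. Those laws describe cycles of length of order $1/(1-\rho_0)$, whereas the saving comes from the rare cycles of bounded length.

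\section{Proofs}\label{sec:proofs}
\subsection{The delay of a local strategy}
Expectations of quantities attached to a cycle are taken per cycle in steady state, that is, under the Palm measure. Let $\mathrm{idle}(i)$ be the set of times in a cycle at which the server is at station~$i$ and is not serving. Let $f_i$ be its mean length and $f_0\coloneqq\sum_if_i$. Denote by $V_i$ the workload at station~$i$, by $V$ the total workload, and by $x_i$ the work left at station~$i$ when the server departs from it. Finally, put
$$
Y_i\coloneqq\sum_{j\neq i}\rho_ja_j,\qquad\theta_i\coloneqq r_0\Big(\rho_i-\frac{\rho_0}2\Big),\qquad\Gamma\coloneqq\rho_0(\Dexh-\bar D).
$$

\begin{lem}\label{lem:delay}
Every local strategy satisfies
\begin{equation}\label{eq:delay}
(r_0+f_0)\,\Gamma\leq\sum_{i=1}^N\Big(\E\idle{i}(\theta_i-Y_i-V_i)\diff t-r_0\,\E x_i\Big),
\end{equation}
with equality if no work is ever left behind.
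\end{lem}

\begin{proof}
In steady state the server works at station~$i$ for a fraction $\rho_i$ of the time. Hence the mean cycle time and the mean sojourn times are
$$
\E C=\frac{r_0+f_0}{1-\rho_0}<\infty,\qquad \E v_i=\rho_i\E C+f_i .
$$
Let $\Lambda_i$ be the Laplace exponent of the work arriving at station~$i$. Rate conservation for $e^{-sV}$ gives
$$
\Big(s-\sum_i\Lambda_i(s)\Big)\E e^{-sV}=s\,\E[e^{-sV};\text{not serving}],
$$
which is the decomposition of~\cite{bg}. Together with Little's law it yields
\begin{equation}\label{eq:decomp}
\rho_0\bar D+\frac12\sum_i\lambda_ib_i^{(2)}=\E V=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho_0)}+\frac{1}{r_0+f_0}\,\E\int_{\text{not serving}}V\diff t,
\end{equation}
where the integral is over one cycle.

During an absence from station~$j$, the conditional mean of $V_j$ given $\mathcal F_t$ is $x_j$ plus $\rho_j$ times the time since the departure. The leftover $x_j$ contributes at least $r_0\E x_j$ to the mean integral in~\eqref{eq:decomp}. Let $r_{ij}$ be the total switchover time from $i$ forward to $j$, so that $r_{ij}+r_{ji}=r_0$. The time since the departure, integrated over the non-serving part of the absence, has mean
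$$
\frac{r_0^2}{2}+\sum_{i\neq j}r_{ij}\,\E v_i+\sum_{i\neq j}\Big(r_{ji}f_i+\E\idle{i}a_j\diff t\Big).
$$
Here the first two terms come from the switchovers and the last from idling at stations. Multiplying by $\rho_j$ and summing over $j$ gives
$$
(r_0+f_0)\Big(\frac{\rho_0r_0}{2}+\frac{r_0\sum_{i<j}\rho_i\rho_j}{1-\rho_0}\Big)-\sum_i\E\idle{i}(\theta_i-Y_i)\diff t .
$$
The only remaining contribution is $\sum_i\E\idle{i}V_i\diff t$. Inserting these terms into~\eqref{eq:decomp} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nomaj}]
All $\theta_i$ are non-positive, so~\eqref{eq:delay} gives $\Gamma\leq0$.
\end{proof}

\subsection{Determination of the timer}
From now on $\rho_N>\rho_0/2$. For $d\in\X$ we write $\Delta_df(a)\coloneqq f(a+d)-f(a)$.

\subsubsection{Preparations}
\paragraph{Branching structure.}
Let $\one_{<i}\in\X$ have entry $1$ in the coordinates $k<i$ and $0$ elsewhere. For $i=N,\dots,1$ define $\X$-valued subordinators by
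$$
\xi_i(t)\coloneqq t\,\one_{<i}+\sum_{l>i}\zeta_l(t),\qquad\zeta_i(s)\coloneqq\xi_i(B_i(s)).
$$
Here and below, different terms of a sum or a composition are independent copies. The vector $\xi_i(t)$ is the contribution to $a'$ of $t$ time units spent at station~$i$. Indeed, downward induction on $i$ in~\eqref{eq:cycle} shows that, given $v_1,\dots,v_i$,
\begin{equation}\label{eq:branch}
a'\overset{d}{=}\sum_{l\leq i}v_l\one_{<l}+\sum_{l>i}\zeta_l(r_0+a_l+v_1+\dots+v_i).
\end{equation}
The case $i=0$ gives
$$
Pf(a)=\E f(Q(a)+X(r_0)),
$$
where
$$
Q(a)\coloneqq\sum_{j<N}\zeta_j(a_j),\qquad X(s)\coloneqq Q(s\one)+B_N(s)\one .
$$
The random map $Q$ is additive in law, meaning that $Q(a+d)$ is distributed as $Q(a)+Q(d)$. In particular, $P$ preserves monotonicity.

\paragraph{Generators.}
A \emph{kernel} is an operator $Jf(a)=\int f(a+z)J(\mathrm dz)$ given by a finite measure $J$ on $\X$. Kernels are ordered as measures, and $|J|$ denotes the total mass. Let $\cT_i$ and $\cC_i$ be the generators of $\xi_i$ and $\zeta_i$. On regular functions,
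\begin{equation}\label{eq:gen}
\cT_i=\sum_{k<i}\partial_k+\sum_{l>i}\cC_l,\qquad\cC_i=W_i\cT_i,\qquad\partial_jP=P\,\cC_j\quad(j<N),
\end{equation}
where
$$
W_if(a)\coloneqq\lambda_i\int_0^\infty\P(\Theta_i>t)\,\E f(a+\xi_i(t))\diff t,\qquad|W_i|=\frac{\rho_i}{1-\rho_i}.
$$
The middle identity in~\eqref{eq:gen} is Dynkin's formula applied to $\cC_if(a)=\lambda_i\E[f(a+\xi_i(\Theta_i))-f(a)]$. With $K\coloneqq1+W_N$ we also have
\begin{equation}\label{eq:AK}
\cA=K\sum_{k<N}\partial_k .
\end{equation}

\begin{lem}\label{lem:kernels}
For $j<N$ there are kernels $J_{jk}$ and $I_j$ such that
$$
\cC_j=\sum_{k<N}J_{jk}\partial_k,\qquad\sum_{k<N}\rho_k|J_{jk}|\leq\rho_0\rho_j,\qquad J_{jk}\leq I_jK,\qquad|I_j|\leq\frac{\rho_j}{1-q}.
$$
Moreover, $\E Y(Q(a))\leq\rho_0Y(a)$. Every regular non-increasing $f$ satisfies
\begin{equation}\label{eq:dom}
0\geq(\cT_j+\cC_j)f\geq\frac{\inf\cA f}{1-q}.
\end{equation}
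\end{lem}

\begin{proof}
Put $\Pi_j\coloneqq\prod_{j<l<N}(1+W_l)$ and $I_j\coloneqq W_j\Pi_j$, so that $\Pi_j=1+\sum_{j<l<N}I_l$. By downward induction in~\eqref{eq:gen}, the coefficient of $\partial_k$ in $\cT_j$ is the kernel
$$
1_{\{k<j\}}+W_N+\sum_{j<l<N}J_{lk}\leq\Pi_jK .
$$
Hence $J_{jk}\leq I_jK$, and the coefficients of $\cT_j+\cC_j$ are at most $(1+W_j)\Pi_jK$. Since $\prod_{l<N}(1-\rho_l)\geq1-q$, this gives the bound on $|I_j|$ and, by~\eqref{eq:AK}, the bound~\eqref{eq:dom}.

A second downward induction, starting at $i=N$, gives $\cT_iY\leq\rho_0-\rho_i$ and
$$
\cC_iY\leq\frac{\rho_i(\rho_0-\rho_i)}{1-\rho_i}\leq\rho_0\rho_i .
$$
The remaining claims follow from $\cC_jY=\sum_k\rho_k|J_{jk}|=\E Y(\zeta_j(1))$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $T$ be any bounded measurable non-negative function on $\X$, and let $\tau(a)\coloneqq\inf\{u:L(u)\geq T(a)\}$. Consider the Markov chain $(a^{(n)})$ whose step consists of the move from $a$ to $a+L(\tau(a))\one$ followed by~\eqref{eq:cycle}. Its hitting time $n_0$ of the state $0$ is almost surely finite, and $\E[Y(a^{(n)});n_0>n]\to0$. It has a unique stationary law, which has finite mean and an atom at~$0$.
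\end{lem}

\begin{proof}
By Lemma~\ref{lem:kernels}, $\E[Y(a^{(n+1)})\mid a^{(n)}]\leq\rho_0Y(a^{(n)})+\mathrm{const}$. From any bounded set the chain jumps to $0$ with probability bounded below, namely when none of the compound Poisson processes involved has a jump. The drift criterion~\cite{meyn} gives positive recurrence and the finite mean. The stated limit follows from
\[
\E[Y(a^{(n+1)});n_0>n+1]\leq\rho_0\,\E[Y(a^{(n)});n_0>n]+\mathrm{const}\cdot\P(n_0>n).\qedhere
\]
\end{proof}

\subsubsection{The effect of waiting on later cycles}
Waiting affects all later cycles, and the geometric bound from Lemma~\ref{lem:kernels} on the total effect diverges as $\rho_0\to1$. The next lemma gives a bound that does not. The idea is that the switchovers act like $r_0$ units of compulsory waiting in every cycle. By convexity, extra waiting has less effect per unit than compulsory waiting, and the effects of the compulsory waiting telescope.

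\begin{lem}\label{lem:smooth}
Let $h\colon[0,\infty)\to[0,\infty)$ be convex, non-increasing and Lipschitz. Then
$$
\Psi_h\coloneqq\sum_{n\geq1}\big(P^n(h\circ Y)-P^n(h\circ Y)(0)\big)
$$
is finite, Lipschitz and non-increasing. For each $d\in\X$ the function $\Delta_d\Psi_h$ is non-decreasing. For all $a\in\X$ and $u\geq0$,
\begin{equation}\label{eq:smooth}
\Psi_h(a)-\E\Psi_h(a+L(u)\one)\leq\frac{h(0)}{r_0}\,u .
\end{equation}
\end{lem}

\begin{proof}
Let $Q^n$ be the composition of $n$ independent copies of $Q$. The laws of $Z_n(s)\coloneqq Y(Q^{n-1}(X(s)))$ form a convolution semigroup in $s$. Put $\Sigma_0\coloneqq0$ and $\Sigma_n\coloneqq Z_1(r_0)+\dots+Z_n(r_0)$, with independent terms. Then
$$
P^n(h\circ Y)(a)=\E h\big(\Sigma_n+Y(Q^n(a))\big).
$$
Since $\E Y(Q^n(d))\leq\rho_0^nY(d)$, the series converges and is Lipschitz. The two monotonicity claims follow from the additivity of $Q^n$ and the properties of~$h$. By the second of them, it suffices to prove~\eqref{eq:smooth} for $a=0$.

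Compare the two representations
\begin{align*}
Y(Q^n(L(u)\one))&\overset d=Y(Q^n(u\one))+Y(Q^n(B_N(u)\one)),\\
Z_n(u)&\overset d=Y(Q^n(u\one))+Y(Q^{n-1}(B_N(u)\one)).
\end{align*}
They differ by one application of $Q$ in the last term. Jensen's inequality and Lemma~\ref{lem:kernels} give $\E h(y+Y(Q(z)))\geq h(y+Y(z))$ for $y\geq0$ and $z\in\X$. Therefore
$$
\E h\big(\Sigma_n+Y(Q^n(L(u)\one))\big)\geq g_n(r_0+u),\qquad g_n(s)\coloneqq\E h(\Sigma_{n-1}+Z_n(s)).
$$
The function $g_n$ is continuous and has non-decreasing increments, so it is convex. The $n$th term on the left of~\eqref{eq:smooth} is thus at most
$$
g_n(r_0)-g_n(r_0+u)\leq\frac{u}{r_0}\big(g_n(0)-g_n(r_0)\big)=\frac u{r_0}\big(\E h(\Sigma_{n-1})-\E h(\Sigma_n)\big).
$$
Summing over $n$ completes the proof.
\end{proof}

\subsubsection{An invariant class of functions}
Fix
$$
h(y)\coloneqq\frac{(\theta-y)^+}{1-q},\qquad\Psi\coloneqq\Psi_h,\qquad M\coloneqq\frac{\rho_0\theta}{q(1-\rho_0)}.
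$$
Then $h(0)/r_0=\eta$, so $\Psi(a+L(u)\one)+\eta u$ is a submartingale by~\eqref{eq:smooth}. The definition of $\Psi$ gives
\begin{equation}\label{eq:poisson}
P(\Psi+h\circ Y)=\Psi+\mathrm{const}.
\end{equation}
Let $\cS$ be the class of regular functions $S$ such that, for all $j<N$ and $d\in\X$,
\begin{equation}\label{eq:class}
-M\rho_j\leq\partial_jS\leq0,\qquad0\leq\Delta_d\partial_jS\leq-\rho_j\Delta_d\Psi .
\end{equation}
This class is convex and contains the constants. The gradients of its members are uniformly bounded and uniformly Lipschitz.

\begin{lem}\label{lem:invariant}
Let $S\in\cS$ and $\gamma\in[0,\theta]$. Define $m$ by~\eqref{eq:m} and put $G\coloneqq S+Um^-$. Then $m$ satisfies~\eqref{eq:slope}, the function $G$ is regular and non-increasing,
\begin{equation}\label{eq:AG}
\cA G=Y-\theta+\gamma-m^+,
\end{equation}
and $PG\in\cS$.
\end{lem}

\begin{proof}
\emph{Step 1: monotonicity of $m$.}
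By~\eqref{eq:class} and~\eqref{eq:smooth},
$$
0\leq\E\,\partial_kS(a+L(u)\one)-\partial_kS(a)\leq\rho_k\eta u .
$$
Integrate this along the segment from $a$ to $a+d$, divide by $u$ and let $u\to0$. We obtain $0\leq\Delta_d\cA S\leq\eta Y(d)$, which is~\eqref{eq:slope}. Also $m\geq Y-\theta$, because $\cA S\leq0$. Hence the function $T$ from~\eqref{eq:T} is Lipschitz, non-increasing and at most $(\theta-Y)^+/q$.

\emph{Step 2: the gradient of $G$.}
For a bounded stopping time $\tau$ of $L$, Dynkin's formula gives
\begin{equation}\label{eq:stop}
\begin{split}
\E\Big[\int_0^\tau\big(\theta-\gamma-Y(a+L(u)\one)\big)\diff u&+S(a+L(\tau)\one)\Big]\\
&=S(a)-\E\int_0^\tau m(a+L(u)\one)\diff u .
\end{split}
\end{equation}
Since $m$ is non-decreasing, the last integrand is negative exactly for $u<\tau(a)\coloneqq\inf\{u:L(u)\geq T(a)\}$. So $G(a)$ is the maximum of~\eqref{eq:stop} over $\tau$, and it is attained at $\tau(a)\leq\theta/q$. We claim that
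\begin{equation}\label{eq:grad}
\partial_kG(a)=-\rho_k\,\E\tau(a)+\E\,\partial_kS(a+L(\tau(a))\one).
\end{equation}
Denote the vector on the right by $p(a)$. As $L$ has unit drift, $|\tau(a)-\tau(\tilde a)|\leq|T(a)-T(\tilde a)|$. Wald's identity and the Lipschitz continuity of $\nabla S$ then show that $p$ is continuous. Using $\tau(a)$ at the point $\tilde a$ on the left of~\eqref{eq:stop} gives
$$
G(\tilde a)-G(a)\geq p(a)\cdot(\tilde a-a)-O(|\tilde a-a|^2).
$$
The same holds with $a$ and $\tilde a$ exchanged, and~\eqref{eq:grad} follows.

In particular, $G$ is regular and $-\rho_k(\theta/q+M)\leq\partial_kG\leq0$. Since $\rho_0(\theta/q+M)=M$, equation~\eqref{eq:gen} and Lemma~\ref{lem:kernels} give the first condition in~\eqref{eq:class} for $PG$. Equation~\eqref{eq:AG} follows from $\cA Um^-=-m^-$.

\emph{Step 3: splitting the increments of the gradient.}
Fix $d\in\X$ and write $\sigma\coloneqq\tau(a+d)$ and $\tau\coloneqq\tau(a)$, so that $\sigma\leq\tau$. By~\eqref{eq:grad}, $\Delta_d\partial_kG=\Phi_k+R_k$, where
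\begin{align*}
\Phi_k(a)&\coloneqq\E\,\Delta_d\partial_kS(a+L(\sigma)\one),\\
R_k(a)&\coloneqq\rho_k\E[\tau-\sigma]-\E\big[\partial_kS(a+L(\tau)\one)-\partial_kS(a+L(\sigma)\one)\big].
\end{align*}
The first part is inherited from $S$. From~\eqref{eq:class} and the monotonicity of $\Delta_d\Psi$ we get
\begin{equation}\label{eq:Phi}
0\leq\Phi_k\leq-\rho_k\Delta_d\Psi .
\end{equation}
The second part is caused by the change of the timer. By~\eqref{eq:class} and optional stopping for the submartingale above,
$$
R_k(a)\geq(1-\eta)\rho_k\E[\tau-\sigma]\geq0 .
$$
Let $R\coloneqq\sum_kR_k$. Since $\Phi_k\geq0$, equations~\eqref{eq:AK} and~\eqref{eq:AG} give
$$
KR\leq\Delta_d\cA G=Y(d)-\Delta_dm^+\leq Y(d).
$$
On the set $\{Y\geq\theta\}$ we have $\sigma=\tau=0$, so $R$ vanishes there, and hence so does $KR$. Thus
\begin{equation}\label{eq:R}
KR\leq Y(d)\,1_{\{Y<\theta\}}.
\end{equation}

\emph{Step 4: one more cycle.}
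We have $\Delta_d\cC_jG=\sum_kJ_{jk}(\Phi_k+R_k)\geq0$. We bound the terms $\Phi_k$ using $\sum_k\rho_k|J_{jk}|\leq\rho_j$, and the terms $R_k$ using $J_{jk}\leq I_jK$. The right-hand sides of~\eqref{eq:Phi} and~\eqref{eq:R} are non-increasing, so
$$
0\leq\Delta_d\cC_jG\leq-\rho_j\Delta_d\Psi+\frac{\rho_j}{1-q}\,Y(d)\,1_{\{Y<\theta\}}.
$$
Apply this to $n$ equal pieces of the segment from $a$ to $a+d$, add the results and let $n\to\infty$. The last terms form a Riemann sum, and we arrive at
$$
0\leq\Delta_d\cC_jG\leq-\rho_j\Delta_d(\Psi+h\circ Y).
$$
In other words, $\cC_jG$ is non-decreasing and $\cC_jG+\rho_j(\Psi+h\circ Y)$ is non-increasing. The operator $P$ preserves both properties. By~\eqref{eq:gen} and~\eqref{eq:poisson}, $\partial_jPG$ is non-decreasing and $\partial_jPG+\rho_j\Psi$ is non-increasing. This is the second condition in~\eqref{eq:class}.
\end{proof}

\subsubsection{\texorpdfstring{Proof of Theorem~\ref{thm:index}}{Proof of Theorem 2}}
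\paragraph{Existence.}
Let $\omega\in(0,1)$ and $\gamma\in[0,\theta]$. The bounded members of $\cS$ form a complete space under the supremum norm, by the Arzel\`a--Ascoli theorem for their gradients. By Lemma~\ref{lem:invariant} and $0\leq Um^-\leq\theta^2/q$, the map $S\mapsto\omega PG$ sends this space into itself. It is a contraction, since $G$ is the maximum of the left side of~\eqref{eq:stop} over $\tau\leq\theta/q$.

The same representation shows that the fixed point $S_{\omega,\gamma}$ is non-negative, depends continuously on $\gamma$, and vanishes for $\gamma=\theta$. So there is $\gamma_\omega\in[0,\theta]$ with $(1-\omega)S_{\omega,\gamma_\omega}(0)=r_0\gamma_\omega$. The function $S_\omega\coloneqq S_{\omega,\gamma_\omega}-S_{\omega,\gamma_\omega}(0)$ lies in $\cS$ and solves
$$
S_\omega+r_0\gamma_\omega=\omega P(S_\omega+Um_\omega^-),
$$
where $m_\omega$ is given by~\eqref{eq:m}. Along a sequence $\omega\to1$, the numbers $\gamma_\omega$ converge, and $S_\omega$ and $\nabla S_\omega$ converge locally uniformly. By dominated convergence the limit $(\gamma,S)\in[0,\theta]\times\cS$ solves~\eqref{eq:fix}. Lemma~\ref{lem:invariant} gives~\eqref{eq:slope}.

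\paragraph{Strict inequalities.}
Suppose that $m(0)\geq0$. Then $m^-=0$ and $S+r_0\gamma=PS$. By Lemma~\ref{lem:kernels}, $P$ reduces $\max_j\sup|\partial_jS|/\rho_j$ by at least the factor $\rho_0$. Hence $S=0$ and $\gamma=0$, so $m(0)=-\theta$, a contradiction. Thus $m(0)<0$, and $\gamma<\theta$ follows from $\cA S\leq0$. Integrating~\eqref{eq:fix} against the law of $A$ gives
\begin{equation}\label{eq:gamma}
r_0\gamma=\E\,Um^-(A).
\end{equation}
This is positive, because $\P(A=0)>0$ by Lemma~\ref{lem:chain} with $T=0$.

\paragraph{Uniqueness.}
Let $(\gamma,S)$ and $(\tilde\gamma,\tilde S)$ be two pairs as in the theorem, and let $g\coloneqq G-\tilde G$. Both timers are bounded, since $\cA S$ and $\cA\tilde S$ are. The description of $G$ as the maximum of~\eqref{eq:stop} needs only that $m$ is non-decreasing, so it applies to both pairs. Using the stopping time of the first pair in both problems gives
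$$
g(a)\leq(\tilde\gamma-\gamma)(r_0+\E\tau(a))+\E[g(a^{(1)})\mid a^{(0)}=a]
$$
for the corresponding chain of Lemma~\ref{lem:chain}. The function $g$ grows at most linearly. Integration against the stationary law shows $\gamma\leq\tilde\gamma$, and so $\gamma=\tilde\gamma$ by symmetry. Optional stopping at $n_0$, justified by Lemma~\ref{lem:chain}, now gives $g\leq g(0)$. By symmetry $g$ is constant. Hence $S-\tilde S=Pg$ is constant, and it vanishes at~$0$.\qed

\subsection{Proofs of the optimality results}
Let $(\gamma,S)$ be the pair from Theorem~\ref{thm:index} and $G=S+Um^-$. Since $m(0)<0$, inequality~\eqref{eq:slope} gives $m^+\leq Y$. Hence $\cA G\geq-\theta$ by~\eqref{eq:AG}.

\subsubsection{\texorpdfstring{Proof of Theorem~\ref{thm:opt}}{Proof of Theorem 3}}
Under the proposed strategy, record the state at the first moment of each visit to station~$N$ at which that station is empty. As $T(a+t\one)=(T(a)-t)^+$, these states form the chain of Lemma~\ref{lem:chain}. The chain is positive recurrent and the mean cycle time is finite, so the strategy has a steady state.

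Now take any local strategy with finite delay. All terms in~\eqref{eq:delay} are then finite. Consider a cycle that begins with a departure from station~$N$ in state $a^{\mathrm{ex}}$. Let $v_1,\dots,v_N$ be its actual sojourn times.

\paragraph{A potential for each visit.}
Given the history before the visit to station~$i$, let $F_i(v)$ be the mean of $G$ at the right-hand side of~\eqref{eq:branch}, with $a=a^{\mathrm{ex}}$ and with $v_i$ replaced by $v$. The mean is taken over the $\zeta_l$ only. Thus $F_i(v)$ evaluates a visit of length $v$ as if the rest of the cycle followed~\eqref{eq:cycle}. The function $F_i$ is non-increasing and has a bounded continuous derivative. We read $F_0(v_0)$ as $PG(a^{\mathrm{ex}})$ and note that $F_N(v_N)$ is the value of $G$ at the next departure from station~$N$.

The time needed to empty station~$i$ from an initial workload $x$ is distributed as $L_i(x)$. Put
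$$
H_i(v,x)\coloneqq\E F_i(v+L_i(x)),
$$
with the mean taken over $L_i$ only. The derivative $\partial_xH_i$ is an average of values of $(\cT_i+\cC_i)G$, and $\cT_N+\cC_N=\cA$. By~\eqref{eq:dom} and $\cA G\geq-\theta$,
\begin{equation}\label{eq:H}
-\eta r_0\leq\partial_xH_i\leq0\qquad\text{for }i=1,\dots,N.
\end{equation}

We follow $H_i(v,V_i)$ through the visit, where $v$ is the time since the arrival of the server.
\begin{itemize}
\item The preceding absence has length $z=r_0+a_i^{\mathrm{ex}}+v_1+\dots+v_{i-1}$. By locality, the time needed to clear the work that arrived during the absence is conditionally distributed as $B_i(z)$. Leftover work only decreases $H_i$. Hence $\E H_i(0,V_i)\leq\E F_{i-1}(v_{i-1})$ upon arrival.
\item Let $\ell$ be a message length at station~$i$. Since $L_i(\ell)$ is distributed as $\Theta_i$,
$$
\partial_xH_i(v,x)=\partial_vH_i(v,x)+\lambda_i\E[H_i(v,x+\ell)-H_i(v,x)].
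$$
So $H_i(v,V_i)$ has drift $0$ while the server works and drift $\partial_xH_i$ while it idles.
\item At the departure, $F_i(v_i)=H_i(v_i,0)\leq H_i(v_i,x_i)+\eta r_0x_i$ by~\eqref{eq:H}.
\end{itemize}
Dynkin's formula applies because $H_i$ is Lipschitz and $\E v_i<\infty$. Altogether,
\begin{equation}\label{eq:visit}
\E F_i(v_i)\leq\E F_{i-1}(v_{i-1})+\E\idle{i}\partial_xH_i\diff t+\eta r_0\,\E x_i .
\end{equation}

\paragraph{Summing over the cycle.}
We add the inequalities~\eqref{eq:visit} and drop the non-positive integrals for $i<N$. We have $PG=S+r_0\gamma$ and $G=S+Um^-$. The mean of $S$ is the same at both departures by stationarity, and it is finite because $\E a_j^{\mathrm{ex}}\leq\E C$. Therefore
\begin{equation}\label{eq:sum}
\E\,Um^-(a^{\mathrm{ex}})\leq r_0\gamma+\E\idle{N}\partial_xH_N\diff t+\eta r_0\sum_i\E x_i .
\end{equation}
At station~$N$, in state $a$, equation~\eqref{eq:AG} and the monotonicity of $m$ give
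$$
\partial_xH_N(v,x)=\E\,\cA G(a+L(x)\one)\leq Y(a)+\frac{qx}{1-\rho_N}-\theta+\gamma-m^+(a).
$$
We insert this into~\eqref{eq:sum} and combine the result with~\eqref{eq:delay}. As $\theta_N=\theta$ and $\theta_i<0$ for $i<N$, we obtain
\begin{equation}\label{eq:gap}
\begin{split}
(r_0+f_0)(\gamma-\Gamma)\geq{}&\sum_{i<N}|\theta_i|f_i+(1-\eta)r_0\sum_i\E x_i+\E\,Um^-(a^{\mathrm{ex}})\\
&+\E\idle{N}\Big(m^+(a)+\frac{1-\rho_0}{1-\rho_N}V_N\Big)\diff t .
\end{split}
\end{equation}
All terms on the right are non-negative, so $\Gamma\leq\gamma$. They all vanish if and only if, almost surely,
\begin{itemize}
\item the server never idles at a station $i<N$ and never leaves work behind,
\item it does not leave station~$N$ while $m<0$, and
\item it does not idle at station~$N$ while $m>0$ or while work is present there.
\end{itemize}
Since $m$ increases strictly during a visit, these conditions describe exactly the proposed strategy. For that strategy every inequality used above is an equality, so it has $\Gamma=\gamma$.\qed

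\subsubsection{\texorpdfstring{Proof of Corollary~\ref{cor:memory}}{Proof of Corollary 4}}
Suppose that such a strategy is optimal. Consider the event that the server finds station~$N$ empty and that no message arrives there within the next $\theta/q$ time units. By Theorem~\ref{thm:opt}, this event has positive conditional probability given the preceding sojourn times, and on it the visit lasts $T(a)$, where $a$ is the state upon arrival.

By assumption, the length of the visit is independent of $a$ given this event. Hence $T(a)$ is almost surely constant. But for $N\geq3$ both $a=0$ and $a\neq0$ have positive probability, and $T(a)<T(0)$ for $a\neq0$ by~\eqref{eq:slope} and $m(0)<0$.\qed

\subsection{Proofs of the results on the size of the saving}
\subsubsection{\texorpdfstring{Proof of Theorem~\ref{thm:bounds}}{Proof of Theorem 6}}
By~\eqref{eq:slope} we have $Y/2-c\leq m\leq Y-c$, which gives the bounds on $T$. Together with $m\geq Y-\theta$ it gives $c\leq\theta$ and $(c-Y)^+\leq m^-\leq(\theta-Y)^+$. We insert the latter into~\eqref{eq:gamma}. The upper bound on $\gamma$ follows from $L(u)\geq u$. The lower bound follows from Jensen's inequality and $\E L(u)=u/(1-\rho_N)$.

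It remains to bound $c$ from below. Put
$$
\hat h(y)\coloneqq\int_0^\infty(2c-y-qu)^+\diff u=\frac{((2c-y)^+)^2}{2q}.
$$
By~\eqref{eq:slope}, the function $(2c-Y)^+-m^-$ is non-negative and non-increasing. By $L(u)\geq u$ and convexity, so is $\hat h\circ Y-Um^-$. Iterating~\eqref{eq:fix}, and using that $P^nS-P^nS(0)\to0$, gives
$$
S=\sum_{n\geq1}\big(P^nUm^--P^nUm^-(0)\big).
$$
Hence $\Psi_{\hat h}-S$ is non-increasing, and Lemma~\ref{lem:smooth} yields $-\cA S(0)\leq\hat h(0)/r_0$. By~\eqref{eq:gamma}, also $\gamma\leq\hat h(0)/r_0$. Therefore
$$
\theta=c+\gamma-\cA S(0)\leq c+\frac{4c^2}{qr_0},
$$
and one of the two terms on the right is at least $\theta/2$.\qed

\subsubsection{\texorpdfstring{Proof of Theorem~\ref{thm:heavy}}{Proof of Theorem 7}}
Put $\eps\coloneqq1-\rho_0$. The next lemma concerns the exhaustive strategy only and does not need a majority station.

\begin{lem}\label{lem:laplace}
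Let the message lengths have finite third moments. For each fixed $u\in(0,\infty)^{N-1}$ we have $\E e^{-u\cdot A}\asymp\eps^\alpha$.
\end{lem}

\begin{proof}
Let $\varphi_j$ be the Laplace exponent of $B_j$. The busy period equation reads $\varphi_j(y)=\Lambda_j(y+\varphi_j(y))$. Put $u^0\coloneqq u$. For $n\geq1$ and $j=N,\dots,1$ define
$$
u_j^n\coloneqq\varphi_j\Big(\sum_{k<j}u_k^{n-1}+\sum_{l>j}u_l^n\Big),\qquad s_j^n\coloneqq\sum_{k<j}u_k^{n-1}+\sum_{l\geq j}u_l^n,
$$
so that $u_j^n=\Lambda_j(s_j^n)$. Let $t_n\coloneqq s_1^n=\sum_{j\leq N}u_j^n$. Integrating out $v_N,\dots,v_1$ in~\eqref{eq:cycle} gives
\begin{equation}\label{eq:laplace}
\E\exp\Big(-\sum_{j<N}u_j^{n-1}A_j\Big)=e^{-r_0t_n}\,\E\exp\Big(-\sum_{j<N}u_j^nA_j\Big).
\end{equation}
We estimate $\sum_nt_n$. All implied constants are independent of $n$ and $\rho_0$.

\emph{Comparability.}
Since $u_j^n\leq\lambda_j$, the $s_j^n$ are bounded, and so $u_j^n\asymp s_j^n$. The inequality $\varphi_j(y)\leq y\hat\rho_j/(1-\hat\rho_j)$ gives $t_n=O(\sum_{k<N}u_k^{n-1})=O(s_N^n)$. As $s_j^n\geq u_N^n$ and $u_j^n\leq t_n$, we conclude that $u_j^n\asymp s_j^n\asymp t_n$.

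\emph{A balance equation.}
Let $y_n\coloneqq\sum_{k<j}\rho_ju_k^n$, so that $y_n\asymp t_n$ for $n\geq1$. The definition of $s_j^n$ gives $\sum_j\rho_js_j^n=y_{n-1}+\rho_0t_n-y_n$, that is,
\begin{equation}\label{eq:balance}
y_{n-1}-y_n=\eps t_n+\sum_j\big(\rho_js_j^n-\Lambda_j(s_j^n)\big).
\end{equation}
The right-hand side is of order $e_n\coloneqq\eps t_n+t_n^2$. Hence $\sum_ne_n=O(1)$ and $t_n\to0$.

\emph{Oscillation.}
Let $o_n\coloneqq\max_js_j^n-\min_js_j^n$. Since $u_j^n=\hat\rho_js_j^n+O(e_n)$, we have for $n\geq2$
$$
(1-\hat\rho_j)s_j^n=\sum_{k<j}\hat\rho_ks_k^{n-1}+\sum_{l>j}\hat\rho_ls_l^n+O(e_{n-1}+e_n).
$$
We solve these equations for $j=N,\dots,1$. Up to an error of the same order, each $s_j^n$ is a convex combination of the $s_k^{n-1}$ in which $s_1^{n-1}$ has weight at least $\hat\rho_1\hat\rho_N$. Thus $o_n\leq(1-\hat\rho_1\hat\rho_N)o_{n-1}+O(e_{n-1}+e_n)$, and $\sum_no_n=O(1)$.

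\emph{Conclusion.}
We have $y_n=t_n\sum_{k<j}\hat\rho_k\hat\rho_j+O(o_n+e_n)$. The third moments give $\rho_js-\Lambda_j(s)=\frac12\lambda_jb_j^{(2)}s^2+O(s^3)$. With $\kappa\coloneqq r_0/\alpha$, equation~\eqref{eq:balance} becomes
$$
y_{n-1}-y_n=t_n\big(\eps+\kappa y_n+O(o_n+e_n)\big).
$$
Since $t_n=O(y_n)$ and $o_n+e_n=O(t_n)$, it follows that
$$
\log\frac{\eps+\kappa y_{n-1}}{\eps+\kappa y_n}=\kappa t_n+O(o_n+e_n).
$$
Summation gives $\kappa\sum_nt_n=\log(1/\eps)+O(1)$. By~\eqref{eq:laplace}, $\E e^{-u\cdot A}=\exp(-r_0\sum_nt_n)\asymp\eps^\alpha$.
\end{proof}

\paragraph{Local strategies.}
The quantities $\theta$, $q$ and $1-\rho_N$ are of order one, and so is $c$ by Theorem~\ref{thm:bounds}. That theorem bounds $\gamma$ above by a constant times $\E e^{-\one\cdot A}$, and below by a constant times
$$
\P(A=0)\geq\P(v_1=\dots=v_N=0)\geq e^{-r_0\sum_i\hat\lambda_i}\,\E\exp\Big(-\sum_{j<N}\hat\lambda_jA_j\Big).
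$$
Lemma~\ref{lem:laplace} gives $\gamma\asymp\eps^\alpha$.

\paragraph{Strategies that see all queues.}
Equation~\eqref{eq:decomp} remains valid. By Wald's identity, so does the computation of the switchover terms in Lemma~\ref{lem:delay}. These terms contribute at least $\rho_0r_0^2/2+r_0\E C\sum_{i<j}\rho_i\rho_j$. Therefore
$$
(r_0+f_0)\,\Gamma\leq\sum_i\E\idle{i}\Big(\frac{\rho_0r_0}{2}-V\Big)\diff t .
$$
Let $V^{(i)}$ be the total workload at the first moment of a visit at which station~$i$ is empty. The $i$th integrand can be positive only if $V^{(i)}<r_0$, and only until the other stations have received $r_0$ further units of work. That takes mean time $O(1)$. Hence $\Gamma\leq\mathrm{const}\cdot\sum_i\E e^{-V^{(i)}}$.

From a departure to the first emptying of the next station, the workload vector moves by the same stochastically monotone transition law under all the strategies in question. From that emptying to the next departure it can only increase. Its steady-state law at these emptying times therefore dominates that of an exhaustive system started empty any number of cycles earlier. In the limit it dominates the exhaustive steady state.

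For the exhaustive strategy,
$$
\E e^{-V^{(N)}}\leq\E\exp\Big(-\sum_{j<N}\Lambda_j(1)A_j\Big)=O(\eps^\alpha)
$$
by Lemma~\ref{lem:laplace}, because the $\Lambda_j(1)$ are bounded away from zero. Rotating the labels gives the same bound for each $V^{(i)}$.\qed

\end{document}
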